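# Optimal Conversion from Approximate to Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user sends one message, approximate local differential privacy (LDP) is known to be no more useful than pure LDP, up to a constant factor in $\epsilon$. We extend this to fully interactive protocols and determine the best factor in both models. Every fully interactive $(\epsilon,\delta)$-LDP protocol with $n$ users is within total variation distance $2n\delta$ of a $2\epsilon$-LDP protocol, regardless of the data domain and the number of rounds. No smaller factor is possible unless $\delta$ is exponentially small in $n$. For sequentially interactive protocols, in contrast, the best factor is $1$. The optimal error is then of order $\min\{1,n\sqrt\delta\}$, and for a single user we find it up to an additive $O(\delta)$.

## I. Introduction

In local differential privacy (LDP) [1, 2], users randomize their own data, and everything they communicate must be private. Pure $\epsilon$-LDP bounds every likelihood ratio by $e^\epsilon$. Approximate $(\epsilon,\delta)$-LDP allows an additive slack $\delta$. Gaussian noise and advanced composition lead to the approximate notion, while many lower bounds and optimality results for locally private learning assume the pure one. It is therefore a basic question how much the slack can help.

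Bun, Nelson and Stemmer [3] showed that it helps little in non-interactive protocols: for small $\delta$, such a protocol can be converted into a $10\epsilon$-LDP one. Later work covered large $\epsilon$ [4] and sequential interaction [5], and reduced the factor to $2$ [6, 7].

These results leave two gaps. First, they treat users who speak once. Fully interactive protocols, which may return to a user many times, can need exponentially fewer users [8], and their privacy need not be a sum of per-message guarantees [5]. To our knowledge, no conversion is known for them. For instance, the fully interactive lower bounds of Duchi and Rogers [9] require a finite data domain when $\delta>0$. Second, the best factor is unknown in every model. The factor matters because optimal risks can scale as $e^{-\epsilon}$ [10].

This paper closes both gaps.

- We convert any fully interactive $(\epsilon,\delta)$-LDP protocol into a $2\epsilon$-LDP protocol with error at most $(1+e^{-\epsilon})n\delta$. Each user runs the conversion alone, stores two numbers, and needs no knowledge of future rounds.
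- We prove that the factor $2$ is optimal. There is a task that an $(\epsilon,\delta)$-LDP protocol solves with high probability, and on which every pure protocol with a given parameter $\epsilon'<2\epsilon$ fails with high probability.
- For sequentially interactive protocols, we give a conversion that keeps $\epsilon$ unchanged, with a matching lower bound on its error.

The table shows when a conversion to $\epsilon'$-LDP with vanishing error is always possible, for fixed $\epsilon,\epsilon'$ and $n\to\infty$. Sufficiency in the upper right entry was known.

| | $\epsilon\le\epsilon'<2\epsilon$ | $\epsilon'\ge2\epsilon$ |
|---|---|---|
| Sequentially interactive | iff $\delta=o(1/n^2)$ | iff $\delta=o(1/n)$ |
| Fully interactive | if $\delta\le e^{-6\epsilon n}$; only if $\delta\le e^{-\Omega(n)}$ | iff $\delta=o(1/n)$ |

## II. Problem Formulation

### A. Notations and preliminaries

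Throughout, $0<\epsilon\le\epsilon'<\infty$ and $0<\delta<1$. We write
$$\lambda=e^\epsilon,\qquad \Lambda=e^{\epsilon'}.$$
Let $a_+=\max\{a,0\}$, and let $\operatorname{clip}(a;l,u)$ be the point of $[l,u]$ nearest to $a$. On a countable set, $D_{\rm TV}(P,Q)=\sum_z(P(z)-Q(z))_+$. The inequality $P(A)\le\lambda Q(A)+\delta$ holds for all $A$ if and only if $\sum_z(P(z)-\lambda Q(z))_+\le\delta$.

### B. System model

There are $n$ users with inputs $\mathbf x=(x_1,\dots,x_n)$ from an arbitrary set $\mathcal X$. A **protocol** $\Pi$ runs for $T$ rounds with messages in a countable set $\mathcal Z$. Each history $h$ determines the next speaker, who is a user or the server. A speaker with input $x$ draws the message from a distribution $K(\cdot|x,h)$. The server has no input. Private memory is covered by conditioning on the history.

The law of the transcript $\tau\in\mathcal Z^T$ factors as
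$$P_{\mathbf x}(\tau)=\alpha_0(\tau)\prod_{i=1}^n\alpha_i(\tau,x_i),\tag{1}$$
where $\alpha_i$ is the product of the probabilities of user $i$'s messages and $\alpha_0$ is the server's factor.

**Definition II.1.** A protocol is **$(\epsilon,\delta)$-LDP** if $P_{\mathbf x}(A)\le e^\epsilon P_{\mathbf x'}(A)+\delta$ for all $A$ and all $\mathbf x,\mathbf x'$ that differ in one entry. It is **$\epsilon$-LDP** if this holds with $\delta=0$.

This is the fully interactive model of [5, 9]. A **sequentially interactive** $(\epsilon,\delta)$-LDP protocol is the special case in which each user speaks at most once and $K(A|x,h)\le e^\epsilon K(A|x',h)+\delta$ for all $A,x,x',h$. Non-interactive protocols belong to this class.

An **$\epsilon'$-LDP simulator** of $\Pi$ is any $\epsilon'$-LDP protocol on the same users and inputs, followed by a randomized map into $\mathcal Z^T$. It may use different messages and any amount of interaction. Writing $Q_{\mathbf x}$ for its output law, define
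$$\mathcal R_{\rm full}(n,\epsilon,\delta,\epsilon')=\sup_\Pi\ \inf_{Q}\ \sup_{\mathbf x}\ D_{\rm TV}(P_{\mathbf x},Q_{\mathbf x}).$$
Here $\Pi$ ranges over $(\epsilon,\delta)$-LDP protocols with $n$ users and arbitrary $\mathcal X,\mathcal Z,T$. Restricting $\Pi$ to sequentially interactive protocols defines $\mathcal R_{\rm seq}$. We omit the arguments when they are clear.

### C. Related work

The conversion of [3] gives $10\epsilon$ for $\epsilon\le1/4$, and that of [4] gives $8\epsilon$ for $\epsilon>2/3$. The closest result to ours is the truncation lemma of [6, 7]. It forces the law of one message to lie within a factor $e^{\pm\epsilon}$ of its law on a reference input. This gives $2\epsilon$-LDP at distance $\delta$. When there are only two inputs, $\epsilon$ can be kept unchanged [11].

Lyu [12] and Vadhan and Zhang [13] reduce an interactive mechanism on a pair of inputs to randomized response, provided that it is private against *every* interlocutor. Under that hypothesis, their reduction and the truncation lemma can be combined into a $2\epsilon$ conversion. Definition II.1 does not provide the hypothesis, since it only constrains executions in which the other parties follow the protocol.

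Clipping a density to a band and restoring its mass is also the basis of the private samplers of Husain et al. [14] and of Park, Asoodeh and Lee [15]. We use this operation, including the observation in [15] that the band need not be centered at a probability distribution.

## III. Main Results

### A. Optimal conversion of fully interactive protocols

Fix any reference input $x_\circ\in\mathcal X$. The **online clipping mechanism** keeps the server and the speaking order of $\Pi$. A user with input $x$ holds a state $(p,q)$, initially $(1,1)$. When called at history $h$, the user sets $\mu=K(\cdot|x_\circ,h)$ and defines, on the support of $\mu$,
$$p'(z)=p\,\frac{K(z|x,h)}{\mu(z)},\qquad c(z)=\operatorname{clip}\big(p'(z);1/\lambda,\lambda\big),\qquad q'(z)=(1-\theta)c(z)+\theta\beta.\tag{2}$$
Here $\beta=\lambda$ if $\mathbb E_\mu c<q$ and $\beta=1/\lambda$ otherwise, and $\theta\in[0,1]$ is the smallest value for which $\mathbb E_\mu q'=q$. The user sends $z$ with probability $\mu(z)q'(z)/q$ and moves to the state $(p'(z),q'(z))$.

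Thus $p$ is the user's likelihood ratio against $x_\circ$ in the original protocol, and $q$ is the ratio in the new one.

**Theorem III.1.**

**(a)** *If $\epsilon'\ge2\epsilon$, then*
$$1-(1-\delta)^n\ \le\ \mathcal R_{\rm full}\ \le\ (1+e^{-\epsilon})\,n\delta .$$
*The online clipping mechanism is $2\epsilon$-LDP and satisfies the upper bound.*

**(b)** *If $\epsilon\le\epsilon'<2\epsilon$, there are constants $\kappa_1,\kappa_2>0$, depending only on $\epsilon$ and $\epsilon'$, such that*
$$1-2\exp\Big(-\frac{\kappa_1 n}{\ln(2/\delta)}\Big)\ \le\ \mathcal R_{\rm full}\ \le\ \kappa_2\,n\,e^{\epsilon n}\,\delta^{1/5}.$$

**Behavior of the optimal error.** Take $\delta=n^{-c}$ for any fixed $c>1$. As $n\to\infty$, the error tends to $0$ at $\epsilon'=2\epsilon$ and to $1$ at every fixed $\epsilon'<2\epsilon$.

**Remarks on the separating protocol.** In the protocol behind the lower bound of (b), inputs have $O(\log(2/\delta))$ bits and each user speaks at most twice. Each user is private even if all other parties deviate from the protocol. Hence the factor $2$ is also necessary under the stronger hypothesis of [12, 13].

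### B. Optimal conversion of sequentially interactive protocols

For $\epsilon\le\epsilon'\le2\epsilon$, let
$$C=\frac{\lambda^2-\Lambda}{2\lambda\sqrt{\Lambda(\lambda-1)}}.\tag{3}$$

**Theorem III.2.**

**(a)** *If $\epsilon'\ge2\epsilon$, then $\mathcal R_{\rm seq}=1-(1-\delta)^n$.*

**(b)** *If $\epsilon\le\epsilon'<2\epsilon$, then*
$$\mathcal R_{\rm seq}\le n\big(C\sqrt\delta+\delta\big)\qquad\text{and}\qquad\mathcal R_{\rm seq}=\Theta\big(\min\{1,n\sqrt\delta\}\big),$$
*with implied constants depending only on $\epsilon$ and $\epsilon'$. For $n=1$ and $\delta\le(\lambda-1)/(4\Lambda)$,*
$$C\sqrt\delta-\tfrac32\delta\ \le\ \mathcal R_{\rm seq}\ \le\ C\sqrt\delta+\delta .$$

*The upper bounds are achieved by replacing each randomizer separately. The lower bounds hold already for non-interactive $\Pi$.*

**Comparison with previous work.** The upper bound in (a) is the truncation lemma of [6, 7]. Part (b) removes its factor $2$. Taking $\epsilon'=\epsilon$, every $(\epsilon,\delta)$-LDP randomizer is within distance
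$$\tfrac12\sqrt{(1-e^{-\epsilon})\,\delta}+\delta$$
of an $\epsilon$-LDP randomizer, however large its domain. The leading term cannot be improved.

### C. Proof sketch of the theorems

Complete proofs are in Appendices A–C.

**Achievability part.** The likelihood ratio of a valid strategy must be a martingale, and clipping destroys this property. Rule (2) restores it by a correction that has one sign in each round. The total correction is then at most the accumulated drift of the clipped process. This drift telescopes to at most $\delta+\delta/\lambda$, however many rounds there are.

To go below $2\epsilon$, we clip to a narrower band $[m,\Lambda m]$. Suppose that at some output, the inputs above the band and the inputs below it each have prior mass about $t$. Then a fraction about $t^2$ of input pairs violate pure privacy there. This gives the rate $\sqrt\delta$, and a minimax argument selects one band for all inputs.

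**Converse part.** To separate the two notions, a user announces a random hash function and reveals more if the other parties produce the hash of her input. For a fixed pair of inputs, with probability $1-\delta$ at most one can pass this check. Hence each input may move by a factor $\lambda$ from a default response, in a direction given by a secret bit. The secret is an inner product. The other users can jointly supply the hash, but under pure LDP they reveal almost nothing about the secret.

For sequential protocols, we give some inputs a rare upward deviation and others a rare downward one. Each has probability of order $\sqrt\delta$, so two deviations coincide with probability of order $\delta$. A pure simulator cannot reproduce both kinds.

## IV. Discussions on the Proposed Mechanism

### A. Privacy against deviating parties

The privacy of online clipping follows only from $q\in[1/\lambda,\lambda]$. It therefore holds whatever the server and the other users do. The assumption that $\Pi$ is $(\epsilon,\delta)$-LDP is used only for accuracy.

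### B. Consequences for learning and estimation

Consider any statistical problem with $n$ users and a loss in $[0,1]$. Let $\mathfrak M(\epsilon,\delta)$ be its minimax risk in the indicated model. The theorems give
$$\mathfrak M_{\rm full}(\epsilon,\delta)\ge\mathfrak M_{\rm full}(2\epsilon,0)-2n\delta,\qquad
\mathfrak M_{\rm seq}(\epsilon,\delta)\ge\mathfrak M_{\rm seq}(\epsilon,0)-n\big(\tfrac12\sqrt\delta+\delta\big).$$
The first inequality transfers fully interactive pure-LDP lower bounds to approximate LDP with no assumption on the domain. The second preserves their leading constants whenever $n\sqrt\delta$ is small compared with the risk.

## V. Conclusion

The best factor for converting approximate to pure LDP is $2$ under full interaction and $1$ under sequential interaction. We also located the values of $\delta$ at which each conversion becomes possible. A remaining question is whether the factor $2$ is necessary for every $\epsilon$ when the inputs are i.i.d., since our separation gives different roles to different users. Further limitations are listed in Appendix E.

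## Appendix A. Two General Lemmas

We work on a countable probability space in which every point has positive mass. It carries a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $\Delta c_t=c_t-c_{t-1}$. For a bounded adapted process $c$, let
$$V(c)=\sum_{t=1}^T\mathbb E\,\big|\mathbb E_{t-1}\Delta c_t\big|.$$
This quantity is subadditive. For a submartingale or a supermartingale it equals $|\mathbb Ec_T-c_0|$.

**Lemma A.1.** *Let $L\le c\le U$ be bounded adapted processes, where $L$ is a supermartingale and $U$ is a submartingale. Put $q_0=c_0$ and*
$$q_t=(1-\theta_t)c_t+\theta_t\beta_t .$$
*Here $\beta_t=U_t$ if $\mathbb E_{t-1}c_t<q_{t-1}$ and $\beta_t=L_t$ otherwise, and $\theta_t\in[0,1]$ is the smallest $\mathcal F_{t-1}$-measurable coefficient with $\mathbb E_{t-1}q_t=q_{t-1}$.*

*Then $q$ is a well-defined martingale, $L\le q\le U$, and $\mathbb E|q_T-c_T|\le V(c)$. Moreover, $\Delta q_t=0$ on any event of $\mathcal F_{t-1}$ on which $\Delta c_t=\Delta L_t=\Delta U_t=0$.*

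*Proof.* By induction,
$$\mathbb E_{t-1}L_t\le L_{t-1}\le q_{t-1}\le U_{t-1}\le\mathbb E_{t-1}U_t .$$
So $\theta_t$ exists and $L_t\le q_t\le U_t$. Given $\mathcal F_{t-1}$, the difference $q_t-c_t$ has one sign. Hence
$$\mathbb E_{t-1}|q_t-c_t|=|q_{t-1}-\mathbb E_{t-1}c_t|\le|q_{t-1}-c_{t-1}|+|\mathbb E_{t-1}\Delta c_t| .$$
Taking expectations and summing gives the bound. On an event as in the last claim, $q_t$ is $\mathcal F_{t-1}$-measurable, so it equals its conditional mean $q_{t-1}$. ∎

**Lemma A.2.** *Let $\mathcal K$ be a nonempty closed convex subset of a product of compact intervals. Let $(\phi_j)_{j\in J}$ be continuous convex functions on $\mathcal K$. If every finite convex combination of the $\phi_j$ has minimum at most $\gamma$, then some point of $\mathcal K$ satisfies $\phi_j\le\gamma$ for all $j$.*

*Proof.* For finite $J$ this is the minimax theorem [16]. In general, the closed sets $\{\phi_j\le\gamma\}$ therefore have the finite intersection property, and $\mathcal K$ is compact. ∎

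In our applications the functions are expectations over a countable space. They are uniform limits of finite sums, and hence continuous in the product topology.

## Appendix B. Proof of Theorem III.1

### A. Achievability part of (a)

**Privacy.** Let $q_t^{i,x}$ be the second state variable of user $i$ after $t$ rounds, on input $x$. It stays in $[1/\lambda,\lambda]$. The ratios $q'(z)/q$ telescope, so the user's new factor in (1) is
$$\tilde\alpha_i(\tau,x)=\alpha_i(\tau,x_\circ)\,q_T^{i,x}(\tau).\tag{4}$$
This is read as $0$ when $\alpha_i(\tau,x_\circ)=0$. Thus $\tilde\alpha_i(\tau,x)\le\lambda^2\tilde\alpha_i(\tau,x')$, which proves $2\epsilon$-LDP.

**Changing one user.** Fix $\mathbf x$ and $i$, and let $P=P_{\mathbf x}$. Let $R$ be the law of the original protocol with $x_i$ replaced by $x_\circ$. Let $Q^{(i)}$ be the law on input $\mathbf x$ when only user $i$ runs (2).

We work under $R$ with the filtration of histories, and write $(p_t,q_t)$ for the state of user $i$. By (1) and (4), $Q^{(i)}=q_TR$, and $p_t=P(h_t)/R(h_t)$ for the history $h_t$ of length $t$. In particular, $p$ is a supermartingale. Since $\Pi$ is $(\epsilon,\delta)$-LDP,
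$$e_+:=1-\mathbb E\min\{p_T,\lambda\}=\sum_\tau(P-\lambda R)_+\le\delta,$$
$$e_-:=\mathbb E(1/\lambda-p_T)_+=\frac1\lambda\sum_\tau(R-\lambda P)_+\le\frac\delta\lambda .$$

The clipped process is
$$c_t=\operatorname{clip}(p_t;1/\lambda,\lambda)=\min\{p_t,\lambda\}+(1/\lambda-p_t)_+ .$$
The first term is a concave nondecreasing function of $p_t$, so it is a supermartingale. The second is a convex nonincreasing function of $p_t$, so it is a submartingale. Therefore $V(c)\le e_++e_-$.

Rule (2) is the construction of Lemma A.1 with $L\equiv1/\lambda$ and $U\equiv\lambda$. Hence $\mathbb E|q_T-c_T|\le e_++e_-$. Since also $\mathbb E(q_T-c_T)=e_+-e_-$, we get $\mathbb E(q_T-c_T)_+\le e_+$. Finally, $\mathbb E(c_T-p_T)_+=e_-$. Thus
$$D_{\rm TV}(P,Q^{(i)})=\mathbb E(q_T-p_T)_+\le e_++e_-\le(1+1/\lambda)\delta.\tag{5}$$

**Changing all users.** Let $Q$ be the law when every user runs (2). For each transcript,
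$$(P-Q)_+\le\alpha_0\Big(\prod_i\alpha_i-\prod_i\min\{\alpha_i,\tilde\alpha_i\}\Big)\le\sum_i\alpha_0(\alpha_i-\tilde\alpha_i)_+\prod_{j\ne i}\alpha_j=\sum_i(P-Q^{(i)})_+ ,$$
where $i$ and $j$ range over users. Summing over transcripts and using (5) gives the upper bound. ∎

### B. Achievability part of (b)

It suffices to treat $\epsilon'=\epsilon$. Given events $O_t\in\mathcal F_{t-1}$, call a process **admissible** if its increment at time $t$ vanishes outside $O_t$. The next lemma is proved in Section E of this appendix.

**Lemma B.1.** *Let $(p^x)_{x\in\mathcal X}$ be admissible martingales that start at $1$ and take values in $[1/\lambda,\lambda]$. Suppose that $\eta>0$ and $\mathbb E(p_T^x-\lambda p_T^y)_+\le\eta^5$ for all $x,y$. Then there are admissible martingales $r^x$, with the same initial value and range, such that for all $x,y$,*
$$r_T^x\le\lambda r_T^y\qquad\text{and}\qquad\mathbb E|r_T^x-p_T^x|\le\frac{17\lambda^3}{\lambda-1}\,\eta .$$

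Let $R=P_{(x_\circ,\dots,x_\circ)}$. By (4), online clipping has law $R\prod_iq_T^{i,x_i}$ on input $\mathbf x$.

Fix $i$, and let $O_t$ be the event that user $i$ speaks in round $t$. Under $R$, each $q^{i,x}$ is an admissible martingale. Apply (5) and Definition II.1 with all other inputs equal to $x_\circ$. This gives
$$\mathbb E_R\big(q_T^{i,x}-\lambda q_T^{i,y}\big)_+\le\delta+2\delta+2\lambda\delta\le5\lambda\delta .$$
Lemma B.1 with $\eta=(5\lambda\delta)^{1/5}$ now yields martingales $r^{i,x}$.

At a history with $R(h)>0$, let user $i$ send $z$ with probability $K(z|x_\circ,h)\,r^{i,x}(hz)/r^{i,x}(h)$. No other history is reached. By admissibility, the resulting law is $R\prod_ir_T^{i,x_i}$, so the protocol is $\epsilon$-LDP. Its distance from $P_{\mathbf x}$ is at most
$$2n\delta+\lambda^{n-1}\sum_i\mathbb E_R\big|r_T^{i,x_i}-q_T^{i,x_i}\big|\le\kappa_2\,n\lambda^n\delta^{1/5}.\qquad∎$$

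### C. Converse part of (a)

Let $\mathcal X=\{1,\dots,k\}$. Each user sends her input with probability $\delta$ and a blank otherwise. With independent uniform inputs, some message equals its sender's input with probability $1-(1-\delta)^n$.

Consider an $\epsilon'$-LDP simulator, and fix all inputs except $x_i$. Then
$$\Pr[z_i=x_i]=\frac1k\sum_xQ_{x_i=x}(z_i=x)\le\frac\Lambda k\sum_xQ_{x_i=1}(z_i=x)\le\frac\Lambda k .$$
So the simulator's error is at least $1-(1-\delta)^n-n\Lambda/k$. Let $k\to\infty$. The protocol is non-interactive, so the same bound holds for $\mathcal R_{\rm seq}$. ∎

### D. Converse part of (b)

Set
$$\Gamma=\lambda\sqrt\Lambda\in(\Lambda,\lambda^2),\qquad \pi_0=\frac1{1+\lambda},\qquad g=\pi_0\Big(\lambda-\frac\Gamma\lambda\Big)>0,\qquad\rho=\frac12+\frac{\sqrt\lambda}{1+\lambda}<1 .$$
Let $\ell=\lceil\log_2(1/\delta)\rceil$. Let $k$ be the least positive integer with
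$$\varphi:=2^{\ell+1}\rho^k\le\frac g{2(1+\Gamma)} .$$
Then $2k+1\le\kappa\ln(2/\delta)$ for some $\kappa=\kappa(\epsilon,\epsilon')$. Choose $d=O(k)$ so that $\zeta:=\Lambda^k2^{-d/2}$ satisfies $\zeta<1$ and $\Lambda(1+\zeta)/(1-\zeta)\le\Gamma$.

**The protocol.** Let $\mathcal X=\mathbb F_2^d\times\mathbb F_2^d$. Form $N=\lfloor n/(2k+1)\rfloor$ blocks, each with one *holder*, $k$ *left helpers* and $k$ *right helpers*. Any remaining users are silent. The blocks run independently as follows.

1. The holder announces a uniformly random matrix $G\in\mathbb F_2^{\ell\times d}$.
2. For each helper, the server announces a fresh uniform vector $w\in\mathbb F_2^\ell$. A helper with input $(u',v')$ computes $\langle w,Gu'\rangle$ if she is a left helper, and $\langle w,Gv'\rangle$ otherwise. She reports this bit, flipped with probability $\pi_0$.
3. Let $y_1\in\mathbb F_2^\ell$ maximize the number of left reports that equal $\langle w,y_1\rangle$. Define $y_2$ in the same way from the right reports.
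4. The holder, with input $(u,v)$, sends a bit $B$ with
$$\Pr[B=1]=\begin{cases}\pi_0,&(Gu,Gv)\ne(y_1,y_2),\\ \lambda\pi_0,&(Gu,Gv)=(y_1,y_2)\text{ and }\langle u,v\rangle=0,\\ \pi_0/\lambda,&(Gu,Gv)=(y_1,y_2)\text{ and }\langle u,v\rangle=1.\end{cases}$$

**Privacy.** Each helper uses $\epsilon$-LDP randomized response. For the holder, each of the last two laws of $B$ is within a factor $\lambda$ of the first, on both outcomes. Indeed,
$$\frac{1-\lambda\pi_0}{1-\pi_0}=\frac1\lambda,\qquad\frac{1-\pi_0/\lambda}{1-\pi_0}=1+\frac{\lambda-1}{\lambda^2}\in[1,\lambda].$$
Two distinct inputs have the same pair $(Gu,Gv)$ with probability at most $2^{-\ell}\le\delta$. Outside this event, at most one of them matches $(y_1,y_2)$, however that pair is produced. So the protocol is $(\epsilon,\delta)$-LDP.

**The task.** Independently for each block $j$, draw a uniform pair $(u,v)$. Give $(u,v)$ to the holder, $(u,0)$ to the left helpers and $(0,v)$ to the right helpers. Silent users receive $(0,0)$. Put $s_j=\langle u,v\rangle$. Output bits $B_1,\dots,B_N$ **succeed** if
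$$\sum_{j=1}^NX_j\ge\frac{gN}8,\qquad\text{where}\quad X_j=B_j\big(\mathbf 1\{s_j=0\}-\Gamma\,\mathbf 1\{s_j=1\}\big)\in[-\Gamma,1].$$

**The protocol succeeds.** Fix $y\ne Gu$. For a left report, let $D$ be the indicator that it equals $\langle w,y\rangle$, minus the indicator that it equals $\langle w,Gu\rangle$. Then $D=0,1,-1$ with probabilities $\frac12,\frac{\pi_0}2,\frac{\lambda\pi_0}2$. Hence $\mathbb E\lambda^{D/2}=\rho$.

By Markov's inequality, $y$ has at least as many agreements as $Gu$ with probability at most $\rho^k$. A union bound over $y$ and the two sides shows that $(y_1,y_2)=(Gu,Gv)$ except with probability $\varphi$, for every $(u,v)$.

Since $\Pr[s_j=0]\ge1/2$,
$$\mathbb EX_j\ge\tfrac12(\lambda\pi_0-\varphi)-\tfrac\Gamma2(\pi_0/\lambda+\varphi)=\tfrac12\big(g-(1+\Gamma)\varphi\big)\ge g/4 .$$
The $X_j$ are independent. By Hoeffding's inequality, the failure probability is at most
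$$\psi:=\exp\Big(-\frac{g^2N}{32(1+\Gamma)^2}\Big).$$

**Pure protocols fail.** We use the inner-product extractor [17], which was applied to private two-party transcripts in [18].

Fix a transcript of positive probability of an $\epsilon'$-LDP protocol. By pure privacy it has positive probability on every input, and each user's factor in (1) varies by a ratio of at most $\Lambda$. Given this transcript, the blocks are independent. Within a block, the posterior of $(u,v)$ is proportional to
$$\alpha(u,v)f_1(u)f_2(v),$$
where $\alpha$ varies by a ratio of at most $\Lambda$, and each $f_i$ by a ratio of at most $\Lambda^k$.

Normalize so that $\mathbb Ef_i=1$ under the uniform distribution. Then $\mathbb Ef_i^2\le\max f_i\le\Lambda^k$. The matrix $\big((-1)^{\langle u,v\rangle}\big)_{u,v}$ has operator norm $2^{d/2}$, so
$$\big|\mathbb E\,(-1)^{\langle u,v\rangle}f_1(u)f_2(v)\big|\le2^{-d/2}\sqrt{\mathbb Ef_1^2\ \mathbb Ef_2^2}\le\zeta .$$
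The posterior odds of $s_j=0$ against $s_j=1$ are therefore at most $\Lambda(1+\zeta)/(1-\zeta)\le\Gamma$.

Now condition also on the coins used for post-processing. The bits $B_j$ are fixed, and the $X_j$ are independent with nonpositive means. By Hoeffding's inequality, the success probability is at most $\psi$.

A simulator's output determines bits $B_j$, namely the indicators that the holders' final messages equal $1$. Hence its error is at least $1-2\psi$ on some input. If $N\ge1$, then $N\ge n/(2\kappa\ln(2/\delta))$, which gives the stated bound. If $N=0$, the stated bound is nonpositive once $\kappa_1\le(\ln2)/\kappa$. ∎

### E. Proof of Lemma B.1

Let $\omega=3\lambda^2\eta/(\lambda-1)$. If $\omega\ge1$, the constant martingales $r^x\equiv1$ suffice. So assume $\omega<1$, which implies $\eta<1$.

Let $\mathcal K$ be the set of families $(r_T^x)_x$ that satisfy every requirement except the error bound. It is nonempty, closed and convex. By Lemma A.2, it suffices to achieve the error bound on average over $x\sim\pi$, for each finitely supported distribution $\pi$.

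**Step 1: a moving band.** Let $U_t$ and $L_t$ be the maximum and the minimum of $\sum_xw_xp_t^x$ over probability vectors $w\le\pi/\eta$. Both processes are admissible, start at $1$, and lie in $[1/\lambda,\lambda]$. As a maximum of martingales, $U$ is a submartingale. Likewise, $L$ is a supermartingale. Also,
$$\pi\{x:p_t^x>U_t\}\le\eta,\qquad\pi\{x:p_t^x<L_t\}\le\eta,\tag{6}$$
since otherwise conditioning $\pi$ on the set in question would give a better $w$. Finally, by convexity,
$$\mathbb E(U_T-\lambda L_T)_+\le\eta^{-2}\sum_{x,y}\pi_x\pi_y\,\mathbb E(p_T^x-\lambda p_T^y)_+\le\eta^3.\tag{7}$$

**Step 2: clipping to the band.** For every $x\in\mathcal X$, let
$$c_t^x=\operatorname{clip}(p_t^x;L_t,U_t)=p_t^x-Y_t^x+Z_t^x,\qquad Y_t^x=(p_t^x-U_t)_+,\quad Z_t^x=(L_t-p_t^x)_+ .$$
Convexity of the positive part gives
$$\mathbb E_{t-1}\Delta Y_t^x\ge-\mathbf 1\{p_{t-1}^x>U_{t-1}\}\,\mathbb E_{t-1}\Delta U_t .$$
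If $a\ge-b$ and $b\ge0$, then $|a|\le a+2b$. Together with (6), this yields
$$\sum_x\pi_xV(Y^x)\le\sum_x\pi_x\mathbb EY_T^x+2\eta(\mathbb EU_T-1)\le3\lambda\eta .$$
The same argument bounds the average of $V(Z^x)$ by $3\lambda\eta$. By (6), the average of $\mathbb E|c_T^x-p_T^x|$ is at most $2\lambda\eta$. Lemma A.1 therefore gives admissible martingales $q^x$, for all $x\in\mathcal X$, with
$$L\le q^x\le U,\qquad\sum_x\pi_x\mathbb E|q_T^x-p_T^x|\le8\lambda\eta.\tag{8}$$

**Step 3: stopping before the band is too wide.** We use the two stopping rules of Gundy's decomposition [19]. Let $\nu$ be the first time at which $U_t-\lambda L_t>\eta$, with $\nu=\infty$ if there is none. The process $(U_t-\lambda L_t)_+$ is a submartingale. By Doob's inequality and (7), $\Pr[\nu\le T]\le\eta^2$.

Let $H_t=\sum_{s\le t}\Pr[\nu=s\,|\,\mathcal F_{s-1}]$. It is $\mathcal F_{t-1}$-measurable, and $\Pr[H_T>\eta]\le\eta$ by Markov's inequality. Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $t<\nu$ and $H_t\le\eta$. Then $\Pr[\sigma<T]\le2\eta$.

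Define admissible martingales
$$\hat q_t^x=1+\sum_{s\le t}\mathbf 1\{H_s\le\eta\}\Big(\Delta q_s^x\,\mathbf 1\{\nu>s\}-\mathbb E_{s-1}\big[\Delta q_s^x\,\mathbf 1\{\nu>s\}\big]\Big).$$
Since $\{\nu\ge s\}\in\mathcal F_{s-1}$, the conditional expectation here equals $-\mathbb E_{s-1}[\Delta q_s^x\mathbf 1\{\nu=s\}]$. Its absolute value is at most $\lambda\,\Delta H_s$. Hence $|\hat q_T^x-q_\sigma^x|\le\lambda\eta$. Because $U_\sigma-\lambda L_\sigma\le\eta$, it follows that
$$\hat q_T^x-\lambda\hat q_T^y\le3\lambda^2\eta,\qquad\tfrac1\lambda-\lambda\eta\le\hat q_T^x\le\lambda+\lambda\eta,\qquad\mathbb E|\hat q_T^x-q_T^x|\le3\lambda\eta.\tag{9}$$

**Step 4: mixing.** Put $r^x=(1-\omega)\hat q^x+\omega$. We have $\omega(\lambda-1)=3\lambda^2\eta$ and $\omega(1-1/\lambda)=3\lambda\eta$. So (9) gives $r_T^x\le\lambda r_T^y$ and $r_T^x\in[1/\lambda,\lambda]$, and the family belongs to $\mathcal K$. Also $|r_T^x-\hat q_T^x|\le2\lambda\omega$. By (8) and (9), the average error is at most
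$$11\lambda\eta+2\lambda\omega\le\frac{17\lambda^3}{\lambda-1}\,\eta.\qquad∎$$

## Appendix C. Proof of Theorem III.2

### A. Achievability part

Assume $\lambda\le\Lambda\le\lambda^2$. Let $I=[1/\lambda,\lambda/\Lambda]$, and let $W$ be its length. Then (3) reads $C=\frac W2\sqrt{\Lambda/(\lambda-1)}$. The next lemma is proved in Section C of this appendix.

**Lemma C.1.** *Let $X,Y$ be independent, finitely supported random variables in $[1/\lambda,\lambda]$, and let $\theta\in[0,1]$. Then some $m\in I$ satisfies*
$$\theta\,\mathbb E(X-\Lambda m)_++(1-\theta)\,\mathbb E(m-Y)_+\le C\sqrt{\mathbb E(X-\lambda Y)_+}.$$

**Choosing the band.** Fix a history $h$. Write $P_x=K(\cdot|x,h)$ and $\mu=P_{x_\circ}$. On the support $S$ of $\mu$, let $p_x=P_x/\mu$ and $\bar p_x=\operatorname{clip}(p_x;1/\lambda,\lambda)$.

Wherever $\bar p_x>\lambda\bar p_y$, we have $\bar p_x>1>\bar p_y$, and hence $\bar p_x\le p_x$ and $\bar p_y\ge p_y$. Therefore
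$$\mathbb E_\mu(\bar p_x-\lambda\bar p_y)_+\le\delta.\tag{10}$$

For $m\in I^S$, define
$$\phi_x^+(m)=\mathbb E_\mu(\bar p_x-\Lambda m)_+,\qquad\phi_x^-(m)=\mathbb E_\mu(m-\bar p_x)_+ .$$
A finite convex combination of these functions has the form $\theta\,\mathbb E_{x\sim\pi}\phi_x^++(1-\theta)\,\mathbb E_{y\sim\pi'}\phi_y^-$. For each $z$, choose $m(z)$ by Lemma C.1, with $X=\bar p_x(z)$ and $Y=\bar p_y(z)$ for independent $x\sim\pi$ and $y\sim\pi'$. By Jensen's inequality and (10), the combination is at most $C\sqrt\delta$ at this $m$.

Lemma A.2 now gives a single $m\in I^S$ with $\phi_x^\pm(m)\le C\sqrt\delta$ for all $x$.

**Clipping to the band.** Since $1/\lambda\le m\le1\le\Lambda m\le\lambda$,
$$e_+:=1-\mathbb E_\mu\min\{p_x,\Lambda m\}=1-\mathbb E_\mu\min\{p_x,\lambda\}+\phi_x^+(m)\le\delta+C\sqrt\delta,$$
$$e_-:=\mathbb E_\mu(m-p_x)_+=\mathbb E_\mu(1/\lambda-p_x)_++\phi_x^-(m)\le\delta+C\sqrt\delta .$$
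The function $c=\operatorname{clip}(p_x;m,\Lambda m)$ has mean $1-e_++e_-$. Mix it with $\Lambda m$ or with $m$, as in Lemma A.1, to obtain a density $q_x\in[m,\Lambda m]$ of mean $1$. The randomizer $x\mapsto q_x\mu$ is $\epsilon'$-LDP, and
$$D_{\rm TV}(P_x,q_x\mu)=\mathbb E_\mu(q_x-p_x)_+\le(e_+-e_-)_++e_-\le C\sqrt\delta+\delta .$$

Make this replacement at every history, and let $\gamma=\min\{1,C\sqrt\delta+\delta\}$. Couple the two executions optimally for as long as they agree. Each execution contains at most $n$ user messages, so the total error is at most $1-(1-\gamma)^n\le n\gamma$. This is the upper bound in (b).

At $\Lambda=\lambda^2$ we have $C=0$. Together with Section C of Appendix B, this proves (a). ∎

### B. Converse part of (b)

Let $b=\sqrt{\Lambda\delta/(\lambda-1)}$ and $a=b/\Lambda$, so that $ab(\lambda-1)=\delta$. Assume for now that $b\le1/2$, that is, $\delta\le(\lambda-1)/(4\Lambda)$.

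**The randomizer.** Let $\mathcal X=\{+,-\}\times\{1,\dots,k\}$ and $\mathcal Z=\{0,1\}^{\mathcal X}$. Under $\mu$, the coordinates $z_x$ are independent, with mean $a$ for positive $x$ and mean $b$ for negative $x$. Every user sends one message from
$$K(z|x)=\begin{cases}s_+\lambda^{z_x}\mu(z),&x\text{ positive},\\ s_-\lambda^{-z_x}\mu(z),&x\text{ negative},\end{cases}\qquad s_+=\frac1{1+a(\lambda-1)},\quad s_-=\frac1{1-b(1-1/\lambda)} .$$

We have $s_+\le1\le s_-$, and $a+b\le1$ gives $s_-\le\lambda s_+$. So the four possible densities are ordered as
$$s_-/\lambda\le s_+\le s_-\le\lambda s_+ .$$
Only the two extreme values can have a ratio above $\lambda$. For a given pair of inputs, they occur together with $\mu$-probability at most $ab$. Hence
$$\sum_z\big(K(z|x)-\lambda K(z|y)\big)_+\le ab(\lambda s_+-s_-)\le\delta,$$
and the randomizer is $(\epsilon,\delta)$-LDP.

Say that a user with input $x$ **hits** if her message has $z_x=1$. The hit probabilities for the two signs are $h_+=a\lambda s_+$ and $h_-=bs_-/\lambda$, and both are at most $b$. Using $s_+\ge1-a(\lambda-1)$ and $s_-\le1+2b(1-1/\lambda)$, we obtain
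$$h_+-h_-\ge bW-\frac{\lambda\delta}\Lambda-\frac{2\Lambda\delta}{\lambda^2}\ge2C\sqrt\delta-3\delta.\tag{11}$$

**The test.** Fix $\eta\in(0,1)$. Call $z$ **typical** if its fraction of ones is at most $a(1+\eta)$ on positive coordinates and at least $b(1-\eta)$ on negative ones. Since $K(\cdot|x)\le\lambda\mu$, a message is typical with probability tending to $1$ as $k\to\infty$, uniformly in $x$.

Draw the inputs independently and uniformly. Let $E_i$ be the event that user $i$ is the only user who hits and that her message is typical. These events are disjoint, so
$$F=\sum_i\operatorname{sign}(x_i)\,\mathbf 1_{E_i}\in[-1,1].$$
Under the protocol, as $k\to\infty$,
$$\mathbb EF\to\frac n2(h_+-h_-)\Big(1-\frac{h_++h_-}2\Big)^{n-1}.\tag{12}$$

Now consider an $\epsilon'$-LDP simulator, and fix all inputs except $x_i$. Let $M$ be the pointwise minimum of its output laws over $x_i$. Then $M\le Q_{\mathbf x}\le\Lambda M$. Let $A$ be the set of outputs in which message $i$ is typical and no other user hits. This set does not depend on $x_i$. Averaging over the $k$ inputs of each sign gives
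$$\Pr[E_i\mid x_i\text{ positive}]\le\Lambda a(1+\eta)M(A),\qquad\Pr[E_i\mid x_i\text{ negative}]\ge b(1-\eta)M(A).$$
Since $\Lambda a=b$, every simulator has $\mathbb EF\le n\eta$.

**The bounds.** For fixed inputs, $F$ ranges over an interval of length at most $2$, and of length at most $1$ when $n=1$. Let $k\to\infty$ and then $\eta\to0$. By (11) and (12),
$$\mathcal R_{\rm seq}\ge\frac n2(1-b)^{n-1}\Big(C\sqrt\delta-\tfrac32\delta\Big)\quad\text{for all }n,\qquad\mathcal R_{\rm seq}\ge C\sqrt\delta-\tfrac32\delta\quad\text{for }n=1 .$$

For arbitrary $\delta$, use that $\mathcal R_{\rm seq}$ is nondecreasing in $\delta$, and apply the first bound at $\delta_1=\min\{\delta,\kappa_3/n^2\}$. Choose $\kappa_3=\kappa_3(\epsilon,\epsilon')>0$ small enough that $nb\le1/2$ and $3\sqrt{\delta_1}\le C$ at $\delta_1$. This gives
$$\mathcal R_{\rm seq}\ge\frac C8\,n\sqrt{\delta_1}=\Omega\big(\min\{1,n\sqrt\delta\}\big).\qquad∎$$

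### C. Proof of Lemma C.1

Let $f(m)$ denote the left-hand side. If $W=0$ or $\theta\in\{0,1\}$, then $f$ vanishes at an endpoint of $I$. Assume otherwise.

The function $f$ is convex on $\mathbb R$, nonincreasing to the left of $I$, and nondecreasing to the right of $I$. So it has a global minimizer $m\in I$. The condition $0\in\partial f(m)$ gives numbers $a,b$ with
$$\Pr[X>\Lambda m]\le a\le\Pr[X\ge\Lambda m],\qquad\Pr[Y<m]\le b\le\Pr[Y\le m],\qquad\theta\Lambda a=(1-\theta)b=:t .$$
If $t=0$, then $f(m)=0$. Otherwise, randomize independently at the two atoms to obtain events $A,B$ of probabilities $a,b$ such that
$$\{X>\Lambda m\}\subset A\subset\{X\ge\Lambda m\},\qquad\{Y<m\}\subset B\subset\{Y\le m\},$$
and $(X,\mathbf 1_A)$ is independent of $(Y,\mathbf 1_B)$.

Put $m_1=\mathbb E[Y|B]$ and $m_2=\mathbb E[X|A]/\Lambda$. Then $1/\lambda\le m_1\le m\le m_2\le\lambda/\Lambda$. With $w=m_2-m_1\le W$, we have $f(m)=tw$. Furthermore,
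$$ab=\frac{t^2}{\Lambda\theta(1-\theta)}\ge\frac{4t^2}\Lambda,\qquad\Lambda m_2-\lambda m_1\ge\Lambda w+\frac{\Lambda-\lambda}\lambda\ge\frac{w^2}{W^2}(\lambda-1).$$
The last step uses $w\le W$ and $\Lambda W+(\Lambda-\lambda)/\lambda=\lambda-1$. Restricting the expectation to $A\cap B$ gives
$$\mathbb E(X-\lambda Y)_+\ge ab\,(\Lambda m_2-\lambda m_1)\ge\frac{4(\lambda-1)}{\Lambda W^2}(tw)^2=\frac{f(m)^2}{C^2}.\qquad∎$$

## Appendix D. General Message Spaces

The upper bound of Theorem III.1(a) also holds for messages in a standard Borel space, such as Gaussian reports. Two changes are needed.

- In (2), replace $K(z|x,h)/\mu(z)$ by a jointly measurable density, with respect to $\mu$, of the absolutely continuous part of $K(\cdot|x,h)$.
- In the accuracy proof for a fixed $\mathbf x$, read (1) as a factorization of densities. The dominating law is that of the protocol in which user $i$ speaks according to $\frac12\big(K(\cdot|x_i,h)+K(\cdot|x_\circ,h)\big)$.

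Sums become integrals, and the argument is otherwise unchanged.

The number of rounds may also be infinite. Rule (2) does not depend on $T$. Both the total variation bound and the pure privacy inequality pass from finite histories to the $\sigma$-algebra they generate.

## Appendix E. Limitations

In Theorem III.1(b), the two bounds locate the transition at $\ln(1/\delta)=\Theta(n)$, but their constants do not match, and the exponent $1/5$ is not optimized. The conversions with $\epsilon'<2\epsilon$ are proved for countable message sets. They rely on a minimax argument over the whole input domain, and we do not claim that they are computationally efficient.
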